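# On Finding Optimal Bases That Stay Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the right-hand side and the objective of a linear program with $n$ variables depend affinely on $k$ parameters. Consider a convex body of parameter values on which the optimal partition does not change. Because of degeneracy, an optimal basis may be valid on only an exponentially small part of this body. We prove that, for fixed $k$, some $n^{O(\log n)}\varepsilon^{-O(1)}$ bases are enough to supply an optimal basis on all but an $\varepsilon$-fraction of it. If the body is a box, the basis serving a given point can be found in polynomial time. For arbitrary problems with parameters in the right-hand side, we obtain a similar bound for exactly feasible, nearly optimal bases. In geometric terms, quasi-polynomially many $k$-dimensional faces cover most of any $k$-dimensional projection of a polytope. The case $k=1$ is a consequence of the Kalai–Kleitman theorem. For $k\ge2$ the exceptional fraction cannot in general be avoided.

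**Subject classification:** Linear programming: degeneracy, parametric and sensitivity analysis

## Introduction

Standard facts about linear programming are used as presented in [12]. A basis is *optimal* if its primal and dual basic solutions are both feasible. Megiddo [10] showed how to turn any pair of optimal solutions into an optimal basis, and he gave post-optimality analysis as a reason for wanting one. A basis supplies a formula for the solution, and this formula is correct for as long as changes in the data leave the basis optimal.

A degenerate problem has many optimal bases, and they can differ greatly in this respect. Consider the zero objective with the constraints
$$0\le w_i\le 2w_{i-1},\qquad w_i\le 2-2w_{i-1}\qquad(i=1,\dots,\nu),$$
where $w_0=\theta\in[0,1]$ is a parameter. The lexicographically largest solution passes through $2^\nu$ bases, each valid on an interval of length $2^{-\nu}$. Yet a single basis, with $w_1=\dots=w_\nu=0$, serves the whole interval.

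It is well known that the ranges reported by a basis can be misleading, and it has been proposed to use the optimal partition instead [1, 6]. Methods of multiparametric programming list bases [5], with ties resolved, for example, lexicographically [7]. We ask whether bases are inherently inadequate here, or whether one can always choose a few that last.

Let the right-hand side and the objective be affine functions of $\theta\in R^k$. We call a convex body $K\subset R^k$ *invariant* if one set $I$ of columns has the following property. For every $\theta\in K$ there are a primal feasible solution supported in $I$ and a dual feasible solution that is tight on $I$. This holds whenever the optimal partition is constant on $K$. If only the right-hand side varies, it means precisely that the optimal value is affine on $K$.

Throughout, $n\ge2$ is the number of variables in standard form, and $0<\varepsilon<1$. Fractions of a body refer to volume. We write
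$$M=(kn)^{O(k\log n)}$$
for a quantity specified in Section 1. It depends only on $n$ and $k$.

**Theorem 0.1.** *For every invariant body $K\subset R^k$ there is a list of at most $(M/\varepsilon^5)^k$ bases with the following property. For all but an $\varepsilon$-fraction of the points $\theta\in K$, some basis on the list is optimal throughout $\theta+(\varepsilon^6/M)(K-K)$.*

**Theorem 0.2.** *For every fixed $k$ there is a deterministic polynomial time algorithm which, given rational data, $\varepsilon$, an invariant box $Q\subset R^k$ and a point $\theta\in Q$, returns a basis that is optimal at $\theta$. For all but an $\varepsilon$-fraction of the points $\theta\in Q$, this basis belongs to a fixed list of at most $(M/\varepsilon^4)^k$ bases and is optimal throughout $\theta+(\varepsilon^5/M)(Q-Q)$.*

Thus, for fixed $k$ and apart from the exceptional set, describing a parametric problem by bases rather than by invariant bodies costs only a quasi-polynomial factor.

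The number of invariant bodies can itself be exponential, even for $k=1$ [11]. The next theorem does not assume invariance. It relaxes optimality slightly but keeps the solutions basic and exactly feasible.

**Theorem 0.3.** *Suppose that only the right-hand side varies and that the problem has an optimal solution at every point of a convex body $K\subset R^k$. Let $V$ be the difference between the largest and the smallest optimal values on $K$, and let $0<\eta\le1$. There is a list of at most $(M/(\eta\varepsilon^5))^k$ bases such that, at all but an $\varepsilon$-fraction of $K$, some basis on the list is primal feasible and has value within $\eta V$ of the optimum.*

**Corollary 0.4.** *Let $\pi$ be an affine map of a polytope with $n$ facets onto a convex body $K\subset R^k$. The images of at most $(M/\varepsilon^5)^k$ faces of dimension $k$ cover all but an $\varepsilon$-fraction of $K$.*

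The closest earlier result is the quasi-polynomial diameter bound of Kalai and Kleitman [8], sharpened by Todd [13]. For $k=1$ it gives a quasi-polynomial cover with no exceptional set: the edges of a short path from a lowest vertex to a highest one cover the whole interval. For $k\ge2$ we know of no published subexponential bound. We take from [8] the idea that either a facet can be fixed or many facets can be ruled out. Eisenbrand, Hähnle, Razborov and Rothvoß [3] showed that this idea needs little beyond the fact that each face occupies an interval.

With several parameters a new difficulty appears. Fixing a facet may cost a strip along the entire boundary of the region, while facets are ruled out only near a few points. Our main step shows that such points can be found inside any prescribed set of cells of a fine grid, provided that the set is not too sparse.

Two other approaches give different kinds of conclusions. Approximate multiparametric programming [4] interpolates between solutions, so its solutions need not be basic. Bounds such as that of Kelner and Spielman [9] perturb all the constraints independently, which removes degeneracy. Here the data stay in a prescribed $k$-dimensional family, all of whose members may be degenerate.

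Section 1 contains the proofs, followed by two lower bounds.

## 1. The results

We work with the pair of problems
$$(P_\theta)\qquad \text{Maximize } c(\theta)^Tx\quad\text{subject to}\quad Ax=b(\theta),\ \ x\ge0,$$
$$(D_\theta)\qquad \text{Minimize } b(\theta)^Ty\quad\text{subject to}\quad s=A^Ty-c(\theta)\ge0 .$$
Here $A\in R^{m\times n}$ has rank $m$, and $b$ and $c$ are affine in $\theta$. A basis is identified with its set of column indices. We write $[n]=\{1,\dots,n\}$ and $S+j=S\cup\{j\}$. All cubes are closed and parallel to the axes.

A *convex system* is a family of closed convex sets $R_S\subseteq R^k$, indexed by the subsets $S\subseteq[n]$, such that $R_T\subseteq R_S$ whenever $S\subseteq T$. For a cube $Q\subseteq R_S$, the set of *live* indices is
$$L(S,Q)=\{j\notin S:\ R_{S+j}\cap Q\ne\emptyset\}.$$
Enlarging $S$ or shrinking $Q$ can only remove live indices. We say that $S$ *settles* $Q$ if $Q\subseteq R_S$ and $L(S,Q)=\emptyset$.

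The system that concerns us most is the following. Fix $I\subseteq[n]$. Let $R_S$ consist of the points $\theta$ at which there are feasible solutions $x$ and $(y,s)$ with
$$x_j=0\quad(j\notin I\setminus S),\qquad s_j=0\quad(j\in I\cup S).\tag{1}$$
Thus both $x_j$ and $s_j$ vanish for $j\in S$. Each $R_S$ is the projection of a polyhedron, and these sets form a convex system. A body is invariant with respect to $I$ exactly when it lies in $R_\emptyset$.

Our first proposition consists of the primal and dual steps of Megiddo's algorithm [10], expressed in this notation.

**Proposition 1.1.** *Suppose that $S$ settles a cube $Q$ in the system (1). Then there is a basis $B$ with $I\setminus S\subseteq B\subseteq I\cup S$, and every such basis is optimal throughout $Q$.*

*Proof:* Take $\theta\in Q$ and solutions satisfying (1).

Suppose the columns in $I\setminus S$ are dependent. Then there is a vector $d$, supported on them, with $Ad=0$ and with a negative entry. Move $x$ along $d$ as far as nonnegativity allows. Some $x_j$ with $j\in I\setminus S$ is then zero. Hence $\theta\in R_{S+j}$, a contradiction.

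Suppose the columns in $I\cup S$ have rank less than $m$. Choose $w\ne0$ orthogonal to them. Since $A^Tw\ne0$, we may assume that $A^Tw$ has a negative entry. Move $y$ along $w$ as far as feasibility allows. Some $s_j$ with $j\notin I\cup S$ is then zero. Again $\theta\in R_{S+j}$, a contradiction.

It follows that $B$ exists. At any point of $Q$, solutions satisfying (1) have $x_j=0$ outside $B$ and $s_j=0$ on $B$. They are therefore the two basic solutions of $B$, and both are feasible. ∎

The next two propositions hold for every convex system. We use the constants
$$u=4k^2(n+1),\qquad D=u^4,\qquad G=\lfloor 2k\ln n\rfloor+1,$$
$$\Lambda=u(2u)^G,\qquad M=6000\,k^4\Lambda^4 .$$

**Proposition 1.2.** *Let $Q\subseteq R_S$ be a cube, divided into $D^k$ equal cubes, called cells. For all but a $1/(2u)$-fraction of the cells $q$, there is a set $T\supseteq S$ such that*
$$q\subseteq R_T\qquad\text{and}\qquad |L(T,q)|\le\Big(1-\frac1{2k}\Big)|L(S,Q)|.\tag{2}$$
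*These cells and sets can be found with $(kn)^{O(k)}$ operations and tests of whether a set of the system meets a cell.*

*Proof:* Scale so that the cells have side 1. Put $C=[-\frac12,\frac12]^k$ and $g=ku^2$. Initially all cells are marked. We show that, as long as the number of marked cells exceeds
$$2k(n+1)g\,D^{k-1}=\frac{D^k}{2u},$$
we can find a marked cell $q$ and a set $T$ satisfying (2). We then unmark $q$ and repeat.

*Choosing a center.* Let $\sigma$ range over the $2k$ directions $\pm e_1,\dots,\pm e_k$. In any row of cells parallel to $\sigma$, at most $(n+1)g$ marked cells are followed, in direction $\sigma$, by fewer than $(n+1)g$ marked cells. There are $D^{k-1}$ rows for each direction. Hence some marked cell is followed by at least $(n+1)g$ marked cells in each of the $2k$ directions. Take its center as the origin.

*Nested polytopes.* For $i=0,\dots,n$, let $q_{\sigma,i}$ be the $((n+1-i)g)$-th marked cell after the central one in direction $\sigma$. Denote its center by $r_{\sigma,i}\,\sigma$. Then
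$$g\le r_{\sigma,i}\le D,\qquad\text{and}\qquad r_{\sigma,i+1}\le r_{\sigma,i}-g\le(1-g/D)\,r_{\sigma,i}\quad(i<n).$$
Let $X_i$ be the convex hull of the $2k$ points $r_{\sigma,i}\,\sigma$. It contains the $\ell_1$-ball of radius $g$, and hence the cube $(2g/k)C$. Also, $X_{i+1}\subseteq(1-g/D)X_i$. Since $g^2\ge kD$, we have $2C\subseteq(g/D)X_i$. Therefore
$$X_{i+1}+2C\subseteq(1-g/D)X_i+(g/D)X_i=X_i .\tag{3}$$

We claim that, for $i<n$, a convex set which meets all $2k$ cells $q_{\sigma,i}$ contains $X_{i+1}+C$. Choose a point of the set in each of these cells, and let $Y$ be the convex hull of the chosen points. Every vertex of $X_i$ lies in $Y+C$. By (3),
$$(X_{i+1}+C)+C\subseteq X_i\subseteq Y+C.$$
Subtracting the support function of $C$ from both sides gives $X_{i+1}+C\subseteq Y$. This proves the claim.

*Enlarging $S$.* We construct sets $S_0\subset S_1\subset\cdots$ with
$$X_i+C\subseteq R_{S_i}.\tag{4}$$
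The set $X_0+C$ is a convex hull of cells and so lies in $Q$. Thus we may take $S_0=S$. If there is an index $j\notin S_i$ such that $R_{S_i+j}$ meets all the cells $q_{\sigma,i}$, put $S_{i+1}=S_i+j$. The claim shows that (4) is preserved. Since there are only $n$ indices, we reach a stage $i\le n$ at which no such $j$ exists.

At this stage each of the $2k$ cells $q_{\sigma,i}$ lies in $R_{S_i}$, by (4). The sets $L(S_i,q_{\sigma,i})$ are contained in $L(S,Q)$, and no index belongs to all of them. Consequently,
$$\sum_\sigma|L(S_i,q_{\sigma,i})|\le(2k-1)\,|L(S,Q)|.$$
One of these cells therefore satisfies (2) with $T=S_i$, and this cell is marked by construction.

There are at most $D^k$ repetitions. Each needs a scan of the grid and $O(kn^2)$ tests. ∎

**Proposition 1.3.** *Let $Q\subseteq R_\emptyset$ be a cube and let $0<\gamma<1$. There is an integer $N\le(\Lambda/\gamma)^4$ such that, when $Q$ is divided into $N^k$ equal cubes, all but a $\gamma$-fraction of them are settled, each by some set.*

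*Proof:* Start with the pair $(\emptyset,Q)$ and apply Proposition 1.2 recursively. A cell for which it provides a set $T$ is a *success* and continues with $T$. Any other cell is a *failure* and continues with the set of its parent. Let $F$ be the least integer with $u^F\ge2^G/\gamma$, and stop at depth $G+F$. Then
$$N=u^{4(G+F)}\le\big(u^{G+1}2^G/\gamma\big)^4=(\Lambda/\gamma)^4 .$$

The number of live indices never increases along a branch. After $G$ successes it is at most $ne^{-G/(2k)}<1$. Hence a branch ending in an unsettled cube has at least $F$ failures.

Follow the branch of a uniformly random point of $Q$. At each level, the probability of failure, conditioned on the earlier levels, is at most $1/(2u)$. Summing over the possible sets of $F$ levels, the probability of at least $F$ failures is at most
$$2^{G+F}(2u)^{-F}=2^Gu^{-F}\le\gamma .\qquad∎$$

We shall also discard the points whose $\ell_\infty$-distance from the boundary of their final cube is less than $\gamma/(2k)$ times its side. These form at most a further $\gamma$-fraction. Call the remaining points of the settled cubes *safe*. If $Q$ has side $h$, then all but a $2\gamma$-fraction of $Q$ is safe, and the settled cube of a safe point $\theta$ contains
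$$\theta+\frac{\gamma h}{2kN}\,[-1,1]^k.\tag{5}$$

We treat boxes first and then pass to general bodies.

*Proof of Theorem 0.2:* Rescale the parameters so that $Q$ is the unit cube. Let $I$ be the set of indices $j$ such that $x_j>0$ in some optimal solution at the center of $Q$. It can be found by solving $n+1$ linear programs.

The cube is invariant with respect to this $I$. Indeed, take $\theta\in Q$ and its mirror image in the center, together with the two pairs of solutions provided by the assumed invariance. Their average is feasible and complementary at the center, and hence optimal there. So the average $x$ vanishes outside $I$, and by complementary slackness the average $s$ vanishes on $I$. By nonnegativity the same is true of the pair at $\theta$.

Apply the construction of Proposition 1.3 to the system (1) with $\gamma=\varepsilon/2$. Make all choices by a fixed rule, and follow only a branch that contains the given point $\theta$. If the final cube is settled by its set, return the basis of Proposition 1.1, found by Gaussian elimination. Otherwise, solve $(P_\theta)$ and $(D_\theta)$ and apply the algorithm of [10]. In both cases the result is optimal at $\theta$.

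For a safe point the output depends only on its final cube. There are at most $N^k\le(16\Lambda^4/\varepsilon^4)^k$ such cubes. Since $Q-Q=[-1,1]^k$ and $\gamma/(2kN)\ge\varepsilon^5/(64k\Lambda^4)$, the asserted neighborhood is contained in (5).

The branch has $O(k\log n+\log(1/\varepsilon))$ levels, with $(kn)^{O(k)}$ tests at each. Every test is a linear feasibility problem in $(\theta,x,y,s)$. The coordinates of the cells are multiples of $1/N$ and so have polynomial length. For fixed $k$ the running time is therefore polynomial. ∎

**Proposition 1.4.** *Let $K\subset R^k$ be a convex body, and let $0<\gamma<1$ and $0<\eta\le1$. After an affine change of coordinates, $K\subseteq[-k,k]^k$, and all but a $\gamma$-fraction of $K$ is covered by at most $(2k/h)^k$ nonoverlapping cubes of side $h=\eta\gamma/(2k^{3/2})$ contained in $K$. If $\theta$ and $\theta'$ lie in the same cube, then $\theta+(\theta'-\theta)/\eta\in K$.*

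*Proof:* By John's theorem we may assume that $U\subseteq K\subseteq kU$, where $U$ is the Euclidean unit ball. Take those cubes of a grid of side $h$ that meet $(1-\gamma/k)K$. This smaller body has at least a $(1-\gamma)$-fraction of the volume of $K$.

Each cube has diameter $\eta\gamma/(2k)$, and $(1-\gamma/k)K+(\gamma/k)U\subseteq K$. So $K$ contains the ball of radius $\gamma/(2k)$ around every point of a chosen cube. This gives both containment statements. The bound on the number of cubes follows by comparing volumes. ∎

*Proof of Theorem 0.1:* The statement is unaffected by affine changes of coordinates. Use Proposition 1.4 with $\eta=1$ and $\gamma=\varepsilon/3$. Apply Proposition 1.3 to the system (1) on each of the resulting cubes, and list one basis for each settled cube, as in Proposition 1.1. The length of the list is at most
$$(2kN/h)^k\le\big(972\,k^{5/2}\Lambda^4/\varepsilon^5\big)^k\le(M/\varepsilon^5)^k .$$
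All but a $3\gamma$-fraction of $K$ is safe. Since $K-K\subseteq2k[-1,1]^k$, the set (5) contains $\theta+\rho(K-K)$, where
$$\rho=\frac{\gamma h}{4k^2N}\ge\frac{\varepsilon^6}{5832\,k^{7/2}\Lambda^4}\ge\frac{\varepsilon^6}{M}.\qquad∎$$

*Proof of Theorem 0.3:* The optimal value $z(\theta)$ is continuous and concave on $K$. Use Proposition 1.4 with the given $\eta$ and with $\gamma=\varepsilon/3$, and let $Q$ be one of its cubes. For $\theta,\theta'\in Q$ we can write $\theta'=(1-\eta)\theta+\eta\theta''$ with $\theta''\in K$. Hence $z(\theta')\ge z(\theta)-\eta V$. Thus the number $z_Q=\min_Qz$ is within $\eta V$ of the optimal value everywhere on $Q$.

Consider the convex system
$$R_S=\{\theta:\ \text{some }x\ge0\text{ satisfies }Ax=b(\theta),\ c^Tx\ge z_Q,\ x_j=0\ (j\in S)\}.$$
We have $Q\subseteq R_\emptyset$. Suppose that $S$ settles a cube $q\subseteq Q$. We show that the columns outside $S$ are independent.

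If they are not, take $d\ne0$ with $Ad=0$, $d_j=0$ for $j\in S$, and $c^Td\ge0$. When $c^Td>0$, the vector $d$ has a negative entry because the problem is bounded. When $c^Td=0$, we can arrange this by changing the sign of $d$. Take a point of $q$ and a corresponding $x$, and move $x$ along $d$ as far as nonnegativity allows. The objective does not decrease, and a coordinate outside $S$ is then zero. This gives a live index, a contradiction.

Extend the columns outside $S$ to a basis. At every point of $q$, the vector $x$ in the definition of $R_S$ is the basic solution of this basis. It is feasible and has value at least $z_Q$.

Now apply Proposition 1.3 on each cube $Q$. We obtain at most $(2kN/h)^k\le(M/(\eta\varepsilon^5))^k$ bases, and they serve all but a $2\gamma$-fraction of $K$. ∎

*Proof of Corollary 0.4:* Using the slacks of the facets as coordinates, write the polytope as $\{x\ge0:Ex=e\}$, where $Ex=e$ is an independent system defining its affine hull. Add the $k$ equations $\pi(x)=\theta$. The rows remain independent because $K$ has dimension $k$. With $c=0$ and $I=[n]$, the body $K$ is invariant.

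The set on which a basis $B$ is feasible is the image of the face given by $x_j=0$ for $j\notin B$. The map $\pi$ is injective on this face, so the face has dimension at most $k$. Apply Theorem 0.1 and omit the faces of smaller dimension, whose images have no volume. ∎

Finally, we show that powers of both $n$ and $1/\varepsilon$, with exponents proportional to $k$, must appear in the bound. By the preceding proof, the same examples apply to Theorem 0.1.

**Proposition 1.5.** *In the setting of Corollary 0.4:*

(i) *If $n/k\ge3$ is an integer, then covering half of $K$ may require $\frac12(n/(5k))^k$ faces.*

(ii) *For fixed $k\ge2$ and $\varepsilon\to0$, there are polytopes with $O(\log(1/\varepsilon))$ facets for which covering all but an $\varepsilon$-fraction of $K$ requires $\Omega\big(\varepsilon^{-(k-1)/2}/\log^k(1/\varepsilon)\big)$ faces.*

*Proof:* (i) Take the product of $k$ regular $(n/k)$-gons of circumradius 1, and project each factor onto a line. The image is a box with sides of length at least $3/2$. A $k$-dimensional face whose image has positive volume is a product of $k$ edges, each of length at most $2\pi k/n$. Its image is at most a $(5k/n)^k$-fraction of the box.

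(ii) Ben-Tal and Nemirovski [2] construct a polyhedron, with $O(k\log(1/\varepsilon))$ variables and inequalities, which has a projection $K$ satisfying $(1-\varepsilon)U\subseteq K\subseteq U$. Intersecting with a large box makes the polyhedron bounded without changing $K$.

Suppose that $f$ faces of dimension $k$ cover all but an $\varepsilon$-fraction of $K$. Together they have $v\le fn^k$ vertices. The convex hull of the images of these vertices misses only $O(\varepsilon)$ of the volume of $U$.

On the other hand, $U$ has $2v$ disjoint caps, each of volume $\Omega(v^{-(k+1)/(k-1)})$. At least $v$ of these caps contain the image of no vertex, and are therefore missed by the hull. Hence $v^{-2/(k-1)}=O(\varepsilon)$, which gives the bound on $f$. ∎

In particular, part (ii) shows that covering all of $K$ may require exponentially many bases already for $k=2$.

## 2. Conclusion

For a fixed number of parameters, degeneracy does not force optimal bases to have exponentially small ranges at typical points. At most points of an invariant body, some optimal basis remains optimal on a neighborhood that is smaller than the body by only a quasi-polynomial factor. No nondegeneracy assumption or condition number is involved. The basis is reached by the same primal and dual steps as in [10]. The difference is that a step is accepted only if it is available at several parameter values at once. To test this, our algorithm solves linear programs, which the algorithm of [10] does not need to do.

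We have not obtained a bound polynomial in $n$. For $k=1$ such a bound would follow from the polynomial Hirsch conjecture. Our bounds remain quasi-polynomial when $k$ is polylogarithmic in $n$, but they say nothing new once $k$ is of order $\sqrt n$. We also do not know whether quasi-polynomially many bases suffice without an exceptional set when the invariant body is a simplex or a box.
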